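# Fair Classification over General Hypothesis Classes: A Product Law for the Finite-Sample Cost of Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

For Hölder regression functions, Zeng, Cheng and Dobriban showed that bounding demographic disparity adds only a dimension-free term to the minimax classification rate. We show that this conclusion fails when the decision boundary is simpler than the regression function, and we identify the general rule. If the fair Bayes-optimal classifier lies in a hypothesis class, the additional cost of fairness is $\Delta/\sqrt N$. Here $N$ is the number of observed feature vectors, and $\Delta$ is the precision with which the data determine the group-wise thresholds. We prove upper and lower bounds of this form for arbitrary models that allow a rare subpopulation. We then determine the minimax rate up to constants when a black-box score is available, and up to logarithms under Hölder smoothness. Without information on the regression function, fairness rules out rates faster than $N^{-1/2}$, even for decision stumps under a two-sided margin condition. With smoothness, the rate depends on the dimension even for linear decision boundaries. The optimal method combines in-processing with post-processing, and can be polynomially better than either.

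## 1 Introduction

Classifiers used in lending, hiring and medicine are often required to accept protected groups at similar rates. In the population, the best such rule compares each individual's success probability with a group-specific threshold. Zeng, Cheng and Dobriban (2024), hereafter ZCD, asked how much more is lost when only $n$ observations are available. For $\beta$-Hölder regression functions in dimension $d$ and margin exponent $\gamma$, they obtained the minimax rate

$$\epsilon_n^{1+\gamma}+n^{-\frac{1+\gamma}{2\gamma}},\qquad \epsilon_n=n^{-\frac{\beta}{2\beta+d}}. \tag{1}$$

The first term is the rate of unconstrained classification. The second does not involve $d$, and is at most $1/n$ when $\gamma\le1$. This suggests that fairness is statistically almost free.

The first term deteriorates quickly with $d$, and ZCD leave the theory of higher-dimensional methods, such as neural networks, open. The standard remedy is to assume that the optimal decision boundary is simple, even if the regression function is not. Empirical risk minimization (ERM) then attains a rate $r_n$ that can be faster than $n^{-1/2}$ in any dimension. One would expect the fair rate to be (1) with $r_n$ as its first term.

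We show that it is not. A sample of $N$ feature vectors determines disparity only to within $N^{-1/2}$, so the constraint cannot tell us whether to accept a subpopulation of that size. We must instead compare its success probability with the threshold. The threshold is a value of the regression function, and knowing the decision boundary need not reveal it. The resulting loss is the product of the two uncertainties.

Our contributions are as follows.

- **A product law for arbitrary models.** Once a model allows a subpopulation of share $N^{-1/2}$, its minimax risk lies between $\Delta/\sqrt N$ and $r_n+\Delta'/\sqrt N$, up to constants (Theorem 4). Here $\Delta\ge N^{-1/(2\gamma)}$ is the resolution at which the threshold can be tested, and $\Delta'$ is that resolution for a sample smaller by a logarithmic factor.

- **Minimax rates.** With $n$ labels, $N\ge n$ feature vectors and a black-box score of accuracy $\phi$, the minimax rate over classes of a given complexity is
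$$\min\{r_n,\phi^{1+\gamma}\}+\frac{\phi}{\sqrt N}+N^{-\frac{1+\gamma}{2\gamma}}. \tag{2}$$
Under Hölder smoothness the same holds with $\phi=\epsilon_n$, up to logarithms (Theorem 5). The middle term is new. It is invisible in (1) because, by Young's inequality, the other two terms absorb it there.

- **An optimal method.** Priced ERM estimates the Lagrange multiplier by post-processing the score, and then uses it to price disparity inside ERM.

For example, take halfspaces, $\gamma=1$, $N=n$ and $\phi=n^{-1/10}$.

| Setting | Worst-case excess risk |
|---|---|
| Any post-processing of the score | at least $n^{-1/5}$ |
| Any learner that ignores the score | at least $n^{-1/2}$ |
| Priced ERM (minimax optimal) | $n^{-3/5}$ |
| ERM with the true thresholds revealed | at most $n^{-2/3+o(1)}$ |

## 2 Related Literature

**Minimax Theory of Fair Classification.** Fair Bayes-optimal classifiers were characterized by Corbett-Davies et al. (2017) and Menon and Williamson (2018). We take the performance measure, the margin condition and the plug-in threshold estimator from ZCD. Their two-point bound also supplies the idea of hiding a change of order $n^{-1/2}$ in the feature distribution. Hou and Zhang (2024) obtain minimax rates under smoothness when the constraint must hold with high probability. This requires a safety margin of order $n^{-1/2}$, which is a different cost from ours: our lower bounds allow the learner to violate the constraint. Xue and Yu (2026) study private and federated versions of the problem.

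**Constrained Empirical Risk Minimization.** Woodworth et al. (2017), Agarwal et al. (2018) and Donini et al. (2018) prove $n^{-1/2}$ guarantees over hypothesis classes. In Neyman–Pearson classification, Tong (2013) uses a lower margin condition for plug-in rules, and Kalan and Kpotufe (2024) classify VC classes by their distribution-free rates. Sun et al. (2026) find obstacles to fast rates in multi-group learning, which has a different objective.

**Fast Rates and Proof Techniques.** Fast rates are due to Mammen and Tsybakov (1999), Tsybakov (2004) and Massart and Nédélec (2006) for ERM, and to Audibert and Tsybakov (2007) for plug-in rules. Kim et al. (2021) treat neural networks. Our objective is a nonsmooth augmented Lagrangian (Bertsekas, 1982), and products of errors are familiar from doubly robust estimation (Chernozhukov et al., 2018). Our lower bound uses moment matching (Lepski et al., 1999) with Chebyshev polynomials, as in Wu and Yang (2019).

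## 3 Classification with a Bounded Demographic Disparity

Let $(X,A,Y)\sim P$, with features $X\in\mathcal X$, protected attribute $A\in\{0,1\}$ and label $Y\in\{0,1\}$. Write $p_a=P(A=a)$ and $\eta_a(x)=P(Y=1\mid X=x,A=a)$. We observe $N$ independent copies of $(X,A)$, the first $n\le N$ of them with labels. ZCD consider $N=n$.

A classifier $f:\mathcal X\times\{0,1\}\to[0,1]$ gives the probability of acceptance. Its misclassification probability is $R(f)$, and its demographic disparity is
$$\mathrm{DDP}(f)=E[f\mid A=1]-E[f\mid A=0].$$
For a fixed $\delta\in[0,1)$, the goal is to minimize $R(f)$ subject to $|\mathrm{DDP}(f)|\le\delta$.

For $t\in\mathbb R$, define
$$T_a(t)=\frac12+\frac{(2a-1)t}{2p_a},\qquad f_t(x,a)=I\{\eta_a(x)>T_a(t)\},\qquad D(t)=\mathrm{DDP}(f_t).$$
The rule $f_t$ minimizes $R+t\,\mathrm{DDP}$, and $D$ is non-increasing.

We study the case where the constraint binds: $D(t^\star)=\delta$ for some $t^\star>0$. Then $t^\star\le1$, and $f^\star=f_{t^\star}$ is fair Bayes-optimal, with thresholds $T_a^\star=T_a(t^\star)$. If $t^\star$ is not unique, a choice of it is regarded as part of $P$. Throughout, $p_1$ and $E[f^\star\mid A=1]$ lie in $[\kappa,1-\kappa]$ for a fixed $\kappa>0$.

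## 4 Minimax Lower Bounds

### 4.1 Measure of Performance

The fairness-aware excess risk of ZCD is
$$d_E(f)=2E\big[\,|f-f^\star|\,|\eta_A(X)-T_A^\star|\,\big]=R(f)-R(f^\star)+t^\star\{\mathrm{DDP}(f)-\delta\}. \tag{3}$$
The minimax risk of a model $\mathcal P$ is $\mathfrak R(\mathcal P)=\inf_{\widehat f}\sup_{P\in\mathcal P}E\,d_E(\widehat f)$. The infimum is over all learners, whose output need not belong to any hypothesis class.

### 4.2 Conditions on the Data Distribution

**Definition 1 (Margin conditions).** Let $\gamma>0$ and $U\ge1$. The *upper margin condition* is $|D(t^\star\pm s)-\delta|\le Us^\gamma$ for both signs and all $s\in(0,1]$. The *two-sided margin condition* also requires $|D(t^\star\pm s)-\delta|\ge s^\gamma/U$.

The two-sided condition describes the non-trivial fairness-impacted regime of ZCD. Their displayed lower inequality has exponent $1/\gamma$, but their proofs use $\gamma$, as we do.

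**Definition 2 (Complexity).** A class $\mathcal F$ of classifiers has *complexity $(V,\rho)$* with respect to a measure, where $V\ge1$ and $0\le\rho<1$, if its $L_1$ bracketing numbers satisfy $\log N_{[\,]}(s)\le Vs^{-\rho}$ for $s\in(0,1]$. We set
$$s_n=(V/n)^{1/(2+\gamma+\rho\gamma)},\qquad r_n=s_n^{1+\gamma}.$$

This is the condition of Tsybakov (2004), and $r_n$ is the corresponding unconstrained rate. Finite classes, including networks with quantized weights, have $\rho=0$. With respect to Lebesgue measure on a cube, halfspaces allow every $\rho>0$, and boundary fragments of smoothness $\alpha>d-1$ have $\rho=(d-1)/\alpha$.

**Definition 3 (Accuracy of a score).** A score $\widetilde\eta:\mathcal X\times\{0,1\}\to[0,1]$ is *$\phi$-accurate* if
$$E\big(|\widetilde\eta_A(X)-\eta_A(X)|-\phi\big)_+\le\phi^{1+\gamma}.$$

It suffices that the sup-norm error is at most $\phi$, or that the mean squared error is at most $\phi^{2+\gamma}$. Every score is $1$-accurate.

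**Definition 4 (Parameter spaces).** Let $\mathcal X=[-5,5]^d$. Consider distributions that satisfy the two-sided margin condition and have $f^\star\in\mathcal F$ up to null sets. Require also the strong density condition: given $A=a$, the density of $X$ lies in $[\kappa,1/\kappa]$ on its support $\Omega_a$, and $\mathrm{Leb}(\Omega_a\cap B(x,r))\ge\kappa r^d$ for $x\in\Omega_a$ and $r\le1$.

1. In the *score model* $\mathcal P_\phi(\mathcal F)$, where $n^{-1/2}\le\phi\le1$, the learner also receives a fixed $\phi$-accurate score. The worst case is taken over both $P$ and the score.
2. In the *smooth model* $\mathcal P_\Sigma(\mathcal F)$, the functions $\eta_0,\eta_1$ are $\beta$-Hölder on $\mathbb R^d$ with constant $L$. As in ZCD, we assume $\gamma\beta\le d$.

In these two models, complexity refers to Lebesgue measure. Constants $c,C>0$ depend only on $\delta,\gamma,\rho,\kappa,U,\beta,L,d$, and $n$ is at least such a constant. Lower bounds for the two models assume that $U$, $L$ and $1/\kappa$ exceed constants depending on $\delta,\gamma,\beta,d$.

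Lower bounds on $d_E$ translate into losses of ordinary accuracy.

**Proposition 1.** (a) If $E\,\mathrm{DDP}(\widehat f)\le\delta$, then $E\,R(\widehat f)-R(f^\star)\ge E\,d_E(\widehat f)$.

(b) Under the two-sided margin condition, for every $f$ there is a classifier $g$ with $\mathrm{DDP}(g)=\mathrm{DDP}(f)$ and
$$R(f)-R(g)\ge d_E(f)-C|\mathrm{DDP}(f)-\delta|^{1+1/\gamma}.$$

For a classifier whose disparity is within $N^{-1/2}$ of $\delta$, any part of $d_E$ beyond order $N^{-(1+\gamma)/(2\gamma)}$ is therefore a loss relative to a classifier with the same disparity.

### 4.3 Minimax Lower Bound

Call two families of distributions *indistinguishable* if, for every test between them, the two maximal error probabilities sum to at least $1/2$.

**Definition 5 (Threshold resolution).** The *resolution* $\Delta_{n,N}$ of a model $\mathcal P$ is the supremum of all $\Delta>0$ such that, for some $u$, the families
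$$\{P\in\mathcal P:T_1^\star\le u-\Delta\}\quad\text{and}\quad\{P\in\mathcal P:T_1^\star\ge u+\Delta\}$$
are indistinguishable. It is zero if there is no such $\Delta$.

We turn a learner into a test by inserting a small subpopulation and observing whether it is accepted. A *probe* of level $u$ and width $\Delta$ is a distribution $\nu$ on feature values that group 1 does not otherwise take, with success probabilities $\eta^\circ$. We require $|\eta^\circ-u|<\Delta$ almost surely and $\nu(\eta^\circ=u)\ge1/2$. Set
$$w=\kappa/(12\sqrt N).$$

If $|T_1^\star-u|\ge\Delta$, we form $P^\circ$ from $P$ by moving mass $w$ of group 1 to the probe. The mass is taken proportionally from the accepted region if $u>T_1^\star$, and from the rejected region otherwise. Acceptance rates at $t^\star$ do not change, so $P^\circ$ inherits $t^\star$.

**Theorem 1 (Fair learners can test the threshold).** Let $\mathcal P_-$ and $\mathcal P_+$ be indistinguishable, with $T_1^\star\le u-\Delta$ on the first and $T_1^\star\ge u+\Delta$ on the second. For every probe of level $u$ and width $\Delta$,
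$$\mathfrak R\big(\{P^\circ:P\in\mathcal P_-\cup\mathcal P_+\}\big)\ge\frac{\kappa^2\Delta}{96\sqrt N}.$$

**Theorem 2 (Lower bounds in the score and smooth models).**

(a) Let $\mathcal F$ be any class containing the stumps $I\{x_1>\theta\}$. Then
$$\mathfrak R(\mathcal P_\phi(\mathcal F))\ge c\Big(\frac{\phi}{\sqrt N}+N^{-\frac{1+\gamma}{2\gamma}}\Big).$$
If $N\le n^{2d/(2\beta+d)}$, the same bound holds for $\mathcal P_\Sigma(\mathcal F)$ with $\phi=\epsilon_n/\log^2n$. The second term needs no restriction on $N$. For given $n$, $N$ and $\phi$, two stumps suffice.

(b) For every $(V,\rho)$, some class of that complexity satisfies $\mathfrak R(\mathcal P_\phi(\mathcal F))\ge c(s_n\wedge\phi)^{1+\gamma}$. The same holds for $\mathcal P_\Sigma(\mathcal F)$ with $\phi=\epsilon_n$.

The lower margin condition guarantees many individuals just above and just below the threshold. The proof of (a) places them in small cells whose extreme success probabilities cannot be recovered from the labels.

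## 5 Priced ERM: Combining In-Processing and Post-Processing

Let $R_n$ be the empirical risk on the labeled data. Let $N_a$ be the size of group $a$ among all $N$ observations, and $\widehat p_a=N_a/N$. Let $D_N(f)$ be the difference of the two group averages of $f$, with empty averages set to zero, and put $G(f)=D_N(f)-\delta$.

> **Algorithm 1 (Priced ERM).**
>
> **Input:** a class $\mathcal F$, a score $\widetilde\eta$ and a radius $\tau\ge0$.
>
> **Step 1.** Let $\widetilde f_t(x,a)=I\{\widetilde\eta_a(x)>\frac12+\frac{(2a-1)t}{2\widehat p_a}\}$. Set $\widehat t=\inf\{t\in[0,1]:G(\widetilde f_t)\le0\}$, or $\widehat t=1$ if this set or a group is empty.
>
> **Step 2.** Output a minimizer $\widehat f$ over $\mathcal F$ of
> $$R_n(f)+\widehat t\,G(f)+2\tau|G(f)|. \tag{4}$$

The linear term charges for disparity at its estimated price. The penalty only has to cover the error in that price, so the noise in $G$ is multiplied by $\tau$.

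There is also a version without tuning parameters. With $\lambda=\sum_a\sqrt{\log n/N_a}$, let
$$\check f\in\arg\min\{R_n(f)+\widehat t\,G(f):f\in\mathcal F,\ |G(f)|\le\lambda\}, \tag{5}$$
chosen arbitrarily if no classifier is feasible. Setting $\widehat t=0$ gives constrained ERM.

Minimization to within $1/n$ is enough in both cases. We assume that the suprema and minimizers below are measurable.

## 6 Analysis of Priced ERM

### 6.1 Convergence Rate and Disparity

**Theorem 3 (Oracle inequality).** Assume the upper margin condition, and let $\mathcal F$ have complexity $(V,\rho)$ with respect to $P$. Let $\widehat t\in[-1,1]$ be any statistic, possibly computed from the same data.

(a) The minimizer of (4) satisfies $E\,d_E(\widehat f)\le CB$, where
$$B=\inf_{g\in\mathcal F}\{d_E(g)+\tau|\mathrm{DDP}(g)-\delta|\}+r_n+\frac{\tau}{\sqrt N}+E\big(|\widehat t-t^\star|-\tau\big)_+^{1+\gamma}.$$
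If $\tau>0$, then also $E|\mathrm{DDP}(\widehat f)-\delta|\le C(B+B/\tau)$.

(b) If $f^\star\in\mathcal F$, then $E\,d_E(\check f)\le C\big(r_n+\sqrt{\log n/N}\;E|\widehat t-t^\star|\big)$.

The first term of $B$ allows classes that only approximate $f^\star$, such as neural networks. If $f^\star\in\mathcal F$ and $t^\star$ is revealed, then $\tau=0$ gives the unconstrained rate $r_n$.

### 6.2 Minimax Optimality

Let $\mathcal P$ be any model, on any feature space. Add one new feature value $\circ$. Let $\mathcal P^\circ$ consist of $\mathcal P$ and all $P^\circ$ whose probe is a point mass at $\circ$ with success probability $u$, where $|u-T_1^\star|\ge w^{1/\gamma}$. This restriction preserves the upper margin condition, with a larger constant.

**Theorem 4 (Product law).** Suppose that every $P\in\mathcal P$ satisfies the upper margin condition, has $f^\star\in\mathcal F$, and gives $\mathcal F$ complexity $(V,\rho)$. Let $J=\lceil64\log n\rceil$, $n'=\lfloor n/(2J)\rfloor$ and $N'=\lfloor N/(2J)\rfloor$. Then, in terms of the resolution of $\mathcal P$,
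$$c\,\frac{\Delta_{n,N}}{\sqrt N}\ \le\ \mathfrak R(\mathcal P^\circ)\ \le\ C\Big(r_n+\frac{\Delta_{n',N'}}{\sqrt N}\Big).$$
The upper bound always holds. The lower bound holds whenever $\Delta_{n,N}\ge N^{-1/(2\gamma)}$.

The score and smooth models need no enlargement. Write
$$\Psi(\phi)=(s_n\wedge\phi)^{1+\gamma}+\frac{\phi}{\sqrt N}+N^{-\frac{1+\gamma}{2\gamma}}.$$

**Theorem 5 (Minimax rates).** With suprema over classes of complexity $(V,\rho)$,
$$c\,\Psi(\phi)\le\sup_{\mathcal F}\mathfrak R(\mathcal P_\phi(\mathcal F))\le C\,\Psi(\phi),$$
$$c\,\Psi(\epsilon_n/\log^2n)\le\sup_{\mathcal F}\mathfrak R(\mathcal P_\Sigma(\mathcal F))\le C\,\Psi(\epsilon_n\sqrt{\log n}).$$
In the score model, the plug-in rule $\widetilde f_{\widehat t}$ attains the upper bound when $\phi\le s_n$. Otherwise Algorithm 1 attains it with $\tau=C_0\phi+N^{-1/(2\gamma)}+\sqrt N\,r_n$, for a suitable constant $C_0$. Its output then satisfies $E|\mathrm{DDP}(\widehat f)-\delta|\le C(N^{-1/2}+r_n)$.

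The new term is present for fixed, familiar classes.

**Corollary 1.** Let $\mathcal F$ contain the stumps.

1. In $\mathcal P_\phi(\mathcal F)$, every learner that ignores the score has worst-case risk at least $cN^{-1/2}$. With $N=n$ and no information on $\eta$, there are therefore no fast rates for any $\gamma$.
2. Every learner whose output depends on $(x,a)$ only through $(\widetilde\eta_a(x),a)$ has worst-case risk at least $c\phi^{1+\gamma}$.
3. Let $\mathcal F$ be the group-wise halfspaces, $\gamma=1$, $N=n$ and $d>4\beta$. Up to logarithmic factors,
$$\mathfrak R(\mathcal P_\Sigma(\mathcal F))\asymp n^{-\frac12-\frac{\beta}{2\beta+d}}.$$
If $t^\star$ is revealed, the rate $n^{-2/3+o(1)}$ is attainable.

### 6.3 When the Product Term Disappears

The expected generalization of (1) does hold if the class also contains the optimal rules for neighboring multipliers. No score or smoothness is then needed.

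**Theorem 6.** Assume the two-sided margin condition, and let $\mathcal F$ have complexity $(V,\rho)$ with respect to $P$. Suppose that $f_t\in\mathcal F$ whenever $|t-t^\star|\le\kappa$. Let $\widehat t$ maximize $\inf_{f\in\mathcal F}\{R_n(f)+tG(f)\}$ over $t\in[0,1]$. Then the minimizer of (4) with $\tau=0$ satisfies
$$E\,d_E(\widehat f)\le C\big(r_n+N^{-\frac{1+\gamma}{2\gamma}}\big).$$

## 7 Summary and Discussion

The finite-sample cost of bounding demographic disparity is the uncertainty in the disparity times the uncertainty in the threshold. The second term of (1) is the case of threshold uncertainty $n^{-1/(2\gamma)}$. In general, the threshold can be nearly as hard to estimate as the regression function. Unlabeled data reduce the first factor. A score, or a class containing the neighboring rules, reduces the second.

Several questions remain. The bounds in the smooth model differ by logarithmic factors, and the first term of (2) is proved sharp only for worst-case classes. Our constructions use disconnected supports, as the strong density condition permits. When the boundary is a regular hypersurface inside the support, the results of Chen and Gao (2025) suggest a finer resolution, and Theorem 4 would then give a smaller cost. We have not treated ties at the thresholds, other fairness criteria, or the computation of (4).

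# Appendix

## A Additional Notation and Lemmas

Write $\|f\|=E|f(X,A)|$ and $L_t(f)=R_n(f)+tG(f)$. Define
$$W(f)=|(R_n-R)(f)-(R_n-R)(f^\star)|+|(D_N-\mathrm{DDP})(f)-(D_N-\mathrm{DDP})(f^\star)|,$$
$$\overline W=\sup_{f\in\mathcal F}\{W(f)-d_E(f)/4\}_+.$$
By (3), for $f\in\mathcal F$ and $|t|\le1$,
$$\big|L_t(f)-L_t(f^\star)-d_E(f)-(t-t^\star)\{\mathrm{DDP}(f)-\delta\}\big|\le W(f)\le d_E(f)/4+\overline W. \tag{6}$$

We use the following elementary facts without comment. We have $d_E\le3$ and $s_n\ge n^{-1/(2+\gamma)}$, so $r_n$ exceeds both $1/n$ and $n^{-(1+\gamma)/2}$. By Hoeffding's inequality, the event $\mathcal E=\{\min_a\widehat p_a\ge\kappa/2\}$ fails with probability at most $2e^{-N\kappa^2/2}$. For fixed $g$ and $q>0$, it also gives $E|D_N(g)-\mathrm{DDP}(g)|^q\le C_qN^{-q/2}$.

The next four lemmas are proved in Appendix D.

**Lemma 1.** For every $t$, $d_E(f_t)\le|t-t^\star|\,|D(t)-\delta|$. Under the upper margin condition, $P(|\eta_A(X)-T_A^\star|\le s)\le Cs^\gamma$ for all $s>0$, and every $f$ satisfies
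$$\kappa|\mathrm{DDP}(f)-\delta|\le\|f-f^\star\|\le C\,d_E(f)^{\gamma/(1+\gamma)}.$$

**Lemma 2.** Under the assumptions of Theorem 3, $E\overline W\le Cr_n$.

**Lemma 3.** Assume the two-sided margin condition, and let $\widetilde\eta$ be $\phi$-accurate. There is a variable $Z\ge0$, with $EZ^q\le C_qN^{-q/2}$ for all $q>0$, such that Step 1 of Algorithm 1 satisfies
$$|\widehat t-t^\star|\le C_0(\phi+Z+Z^{1/\gamma}),\qquad d_E(\widetilde f_{\widehat t})\le C(\phi+Z+Z^{1/\gamma})^{1+\gamma}.$$

**Lemma 4.** Let $b>0$, let $k\ge2$ be an integer, and put $\Delta=b/(2k^2-1)$. There are probability measures $\pi_-$ on $[-\Delta,b]$ and $\pi_+$ on $[\Delta,b]$ with equal moments up to order $k$, such that $\pi_\pm(\{\pm\Delta\})\ge1/6$.

## B Proofs of Results in Section 4

### B.1 Proof of Proposition 1

Part (a) follows from (3) and $t^\star>0$.

For (b), let $x=|\mathrm{DDP}(f)-\delta|$ and $s=(Ux)^{1/\gamma}$. If $s>1$, take $g=f$ and $C$ large. Otherwise, by the lower margin condition, some mixture $g$ of $f^\star$ with one of $f_{t^\star\pm s}$ has $\mathrm{DDP}(g)=\mathrm{DDP}(f)$. Since $d_E$ is affine, Lemma 1 gives $d_E(g)\le sx$. Finally, $R(f)-R(g)=d_E(f)-d_E(g)$ by (3). ∎

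### B.2 Proof of Theorem 1

Suppose that a learner has risk at most $r$ under every $P^\circ$. We construct a test from it.

Given data from $P$, independently replace each group-1 observation, with probability $w$, by a draw from the probe. Run the learner on the result. Draw $X^\circ$ from $\nu$ conditioned on $\eta^\circ=u$. Choose $\mathcal P_-$ with probability $\widehat f(X^\circ,1)$, and $\mathcal P_+$ otherwise.

The modified data are a sample from a law $\widetilde P$. The ratio $dP^\circ/d\widetilde P$ takes the values $1$, $1/(1-w)$ and $(1-w/q)/(1-w)$. Here $q\ge\kappa$ is the group-1 mass of the region from which the probe is taken. Hence
$$|dP^\circ/d\widetilde P-1|\le2w/\kappa.$$
The Kullback–Leibler divergence between the two samples is thus at most $4Nw^2/\kappa^2$. By Pinsker's inequality, their total variation distance is at most $\sqrt2/12<1/8$.

If the learner were run on data from $P^\circ$, an error of the test would be a wrong decision on $\{\eta^\circ=u\}$. This set has probability at least $\kappa w/2$, and $|\eta_1-T_1^\star|\ge\Delta$ on it. By (3), the error probability would be at most $r/(\kappa w\Delta)$.

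Each actual error probability is therefore at most $1/8+r/(\kappa w\Delta)$. Indistinguishability gives $r\ge\kappa w\Delta/8$, which is the claim. ∎

### B.3 Proof of Theorem 2

We first describe one family of distributions, and then use it for each of the three terms.

**Supports.** Put $u=3/4$. For an integer $K\ge1$, let
$$\ell=2^{-K},\qquad b=\ell^{d/\gamma}/32.$$
For $0\le i\le K$, let $B_i^\pm$ be the cube of side $2^{-i}$ centered at $\pm4\cdot2^{-i}e_1$.

To *perforate* a cube of side $\ell$, divide it into $M=m_0^d$ subcubes of side $2h=\ell/m_0$. In each, keep only the concentric cube of side $h$, which we call a *cell*. The *right side* is the union of $B_0^+,\dots,B_{K-1}^+$ and the perforated $B_K^+$. The *left side* is its mirror image. Each has volume in $[1,2]$.

In the score model, $m_0\ge400$ may be as large as we please. In the smooth model, take $m_0=\lceil400\,\ell b^{-1/\beta}\rceil$. Since $\gamma\beta\le d$, we have $\ell b^{-1/\beta}\ge1$, and so
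$$M\ge400\,\ell^db^{-d/\beta}\ge400,\qquad h\le b^{1/\beta}\le1600\,h. \tag{7}$$

**Profile.** Let $\psi_0\ge0$ be radial and non-increasing in $|x|$, supported in $\{|x|\le1/8\}$, smooth away from $0$, and equal to $1-|x|^{d/\gamma}$ near $0$. Put $\psi(x)=\psi_0(x-e_1/4)-\psi_0(x+e_1/4)$. Then $\psi$ vanishes on at least half of $[-1/2,1/2]^d$, and
$$\mathrm{Leb}\{\pm\psi>1-s\}\asymp s^\gamma,\qquad0<s\le1. \tag{8}$$
The function $\psi$ is $\beta$-Hölder when $\gamma\beta\le d$. We write $\psi_Q$ for $\psi$ translated and rescaled to a cube $Q$.

**Base distributions.** Let $p_0=p_1=1/2$. Group 0 has mass $(1-\delta)/2$ uniformly on $B_0^+$, where $\eta_0=1$. Its remaining mass is uniform on $B_0^-$, where $\eta_0=0$.

Group 1 has mass $(1+\delta)/2$ uniformly on the right side, and its remaining mass uniformly on the left side. Its regression function is
$$\eta_1=\begin{cases}u\pm2^{-id/\gamma}/8&\text{on }B_i^\pm,\ i<K,\\ u\pm\{b-(b-v_Q)\psi_Q\}&\text{on a cell }Q\subset B_K^\pm.\end{cases}$$

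Let $|T-u|\le b/7$, and suppose that $\pm(T-u)\le v_Q\le b$ for every cell of $B_K^\pm$. We say that a cell *touches* $T$ if the first inequality is an equality. On every cell,
$$\pm(\eta_1-T)\ge\{b\mp(T-u)\}\{1-(\psi_Q)_+\}, \tag{9}$$
with equality on $\{\psi_Q\ge0\}$ if the cell touches $T$. Thus $t^\star=T-1/2$ satisfies $D(t^\star)=\delta$. We have $T_1^\star=T$, and $f^\star$ is the stump $I\{x_1>0\}$.

**Margin conditions.** Group 0 does not contribute to $|D(t^\star\pm s)-\delta|$ for $s<1/5$. On $B_i^\pm$ with $i<K$, the distance $|\eta_1-T|$ lies between $2^{-id/\gamma}/16$ and $2^{-id/\gamma}/4$. These blocks therefore contribute at most $Cs^\gamma$ on each side, and at least $cs^\gamma$ when $Cb\le s\le1$.

By (8) and (9), each perforated block contributes at most $C\ell^d(s/b)^\gamma\le Cs^\gamma$. If at least $M/12$ of its cells touch $T$, it contributes at least $cs^\gamma$ for $s\le Cb$. Hence the upper margin condition always holds. The lower one holds on each side with at least $M/12$ touching cells.

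**Probe.** Suppose that
$$0<\Delta\le b/7,\qquad h\le w^{1/d}\le\ell,\qquad w\le(224\Delta)^\gamma. \tag{10}$$
Let $S$ be the cube of side $w^{1/d}$ centered at $(7\ell/2-w^{1/d})e_1$. Let $\nu$ be uniform on $S$, and let $\eta^\circ=u+\Delta\psi_S$. This is a probe of level $u$ and width $\Delta$.

For $T=u\pm\Delta$, it contributes at most $Cw(s/\Delta)^\gamma\le Cs^\gamma$ to the margin. Inserting it rescales the other masses by factors in $[1/2,1]$. The optimal rule under $P^\circ$ is $I\{x_1>0\}$ if $T=u-\Delta$, and $I\{x_1>7\ell/2\}$ if $T=u+\Delta$.

**Strong density.** All densities lie between $(1-\delta)/8$ and $1$. Consider a ball of radius $r\le1$ centered in a solid or perforated block. If $r$ is at most a constant times the side of that block, the block fills a fixed fraction of the ball. For larger $r$, the ball contains a block $B_i^\pm$ with $2^{-i}\asymp r$.

Now let the center lie in $S$. For $r\le Cw^{1/d}$, the cube $S$ fills a fixed fraction of the ball. For larger $r$, since $h\le w^{1/d}$, the ball contains a ball of radius $r/2$ centered in a cell. This verifies the condition.

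**Smoothness and scores.** Let $\chi$ be a smooth $[0,1]$-valued function, equal to one on $[-1/2,1/2]^d$ and supported in $(-1,1)^d$. Extend $\eta_1-u$ to $\mathbb R^d$ as a sum of terms $\xi_Q\chi_Q+\xi'_Q\psi_Q$ over the solid blocks, the cells and $S$. These terms have disjoint supports.

In the smooth model, (7), (10) and $\gamma\beta\le d$ give $|\xi_Q|+|\xi'_Q|\le C\,\mathrm{side}(Q)^\beta$. The sum therefore has a bounded Hölder norm. Extend $\eta_0$ as $\chi_{B_0^+}$.

In the score model, unless stated otherwise, the score equals $\eta$ in group 0 and on the solid blocks, and equals $u$ elsewhere. Its error is at most $3b$, and it does not depend on the $v_Q$.

The margin, density and Hölder constants above depend only on $\delta,\gamma,\beta,d$.

**Part I: the term $N^{-(1+\gamma)/(2\gamma)}$.** Choose $K$ with $\ell/2<w^{1/d}\le\ell$. Let $\Delta=b/7$, and let $v_Q=\Delta$ for all cells. Then (10) holds, and $\Delta^\gamma\asymp w$.

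This single base distribution admits both thresholds $T=u\pm\Delta$, so the two choices are indistinguishable. For either choice, all cells on one side touch $T$. On the other side, by (8), the probe contributes at least $cw(s/\Delta)^\gamma\ge cs^\gamma$ for $s\le Cb$.

Both distributions $P^\circ$ thus satisfy the two-sided condition. They share their regression function, which we use as the score. Theorem 1 gives the lower bound $c\Delta/\sqrt N\asymp N^{-(1+\gamma)/(2\gamma)}$.

**Part II: the product term.** Let $c_1$ be a small constant.

- In the score model, take $k=2$ and the smallest $K\ge1$ with $b\le c_1\phi$.
- In the smooth model, take $k=\lceil2\log n\rceil$ and the smallest $K\ge1$ with $b\le c_1\epsilon_n$.

Put $\Delta=b/(2k^2-1)$. It is of order $\phi$ in the first case and $\epsilon_n/\log^2n$ in the second.

If $\Delta^\gamma<w$, Part I already gives the bound $c\Delta/\sqrt N$. Assume therefore that $w\le\Delta^\gamma$, so that $w\le\ell^d$. In the score model, $h^d\le w$ for large $m_0$. In the smooth model, (7) and the restriction on $N$ give
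$$h^d\le c_1^{d/\beta}n^{-d/(2\beta+d)}\le c_1^{d/\beta}N^{-1/2}\le w.$$
Hence (10) holds.

For each sign, define a prior with $T=u\pm\Delta$. Draw the $v_Q$ independently, from the measure $\pi_\pm$ of Lemma 4 on the right side and from $\pi_\mp$ on the left side. The law of $(X,A)$ is the same under both priors. Given the features and attributes, labels in different cells are independent, and all other labels have the same law under both priors.

Fix a cell $Q$ containing $n_Q$ labeled observations of group 1. As a reference, take the label distribution with $v_Q=b$. Its success probability is a constant $\bar\eta\in\{u-b,u+b\}$. The likelihood ratio is
$$\prod_{j\in Q}\{1+(b-v_Q)\zeta_j\},\qquad \zeta_j=\mp\psi_Q(X_j)\frac{Y_j-\bar\eta}{\bar\eta(1-\bar\eta)},$$
where the sign depends on the side. Under the reference law, the $\zeta_j$ are independent and centered, with variance at most $10$.

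Expand the product over subsets of observations, and average over $v_Q$. Terms of degree at most $k$ agree under $\pi_+$ and $\pi_-$. The remaining terms are orthogonal, and $0\le b-v_Q\le2b$. The squared $L_2$ distance between the two averaged ratios is thus at most
$$\sum_{l>k}\binom{n_Q}{l}(40b^2)^l.$$

Put $z=40nb^2h^d$. Since $E\binom{n_Q}{l}\le(nh^d)^l/l!$, this sum has expectation at most $z^{k+1}$ when $z\le1$. Applying the Cauchy–Schwarz inequality and summing over the $2M$ cells, the two mixture distributions of the data satisfy
$$\mathrm{TV}\le Mz^{(k+1)/2}\le h^{-d}z^{(k+1)/2}.$$
In the score model, this tends to zero as $h\to0$. In the smooth model, $z\le e^{-2}$ for small $c_1$ and $h^{-d}\le Cn$, so it is at most $C/n$. In both cases we may assume that it is at most $1/4$.

Each cell touches $T$ with probability at least $1/6$. By Hoeffding's inequality, a side has fewer than $M/12$ touching cells with probability at most $e^{-M/72}<1/100$. Condition both priors on this happening on neither side. The distance between the mixtures stays below $1/2$.

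The supports of the conditioned priors are therefore indistinguishable, and all the resulting $P^\circ$ lie in the model. Theorem 1 gives $c\Delta/\sqrt N$. Taking the better of Parts I and II proves (a).

**Part III: the term $(s_n\wedge\phi)^{1+\gamma}$.** In the smooth model, read $\phi=\epsilon_n$. Take the smallest $K\ge1$ with $b\le c_1(s_n\wedge\phi)$. Let $T=u$ and $v_Q=0$, so that every cell touches $T$.

Add to group 1 the perforated cube $[-\ell/2,\ell/2]^d$, with density one on its cells. Let $m=\lceil40nb^2\ell^d\rceil$. Then $2m\le M$, by taking $m_0$ large in the score model, and by (7) and $40nb^{2+d/\beta}\le1$ in the smooth model.

From the new cells, form $m$ pairs of disjoint sets, each set having $\lfloor M/(2m)\rfloor$ cells. For $\sigma\in\{-1,1\}^m$, let $\eta_1$ equal $u+\sigma_jb$ and $u-\sigma_jb$ on the two sets of pair $j$. Let $\eta_1=u+b$ on unused cells. The accepted mass in the new block does not depend on $\sigma$. Reduce the densities on the two sides so that the accepted and rejected masses of group 1 remain $(1\pm\delta)/2$.

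The new block has mass at most $\ell^d\le Cb^\gamma$, and $|\eta_1-T|=b$ on it. The margin conditions are thus preserved. The checks of density, smoothness and score accuracy are unchanged.

Let $\mathcal F$ consist of the $2^m$ optimal rules, taken equal to $I\{x_1>0\}$ outside the new block and in group 0. One bracket of size $\ell^d$ covers $\mathcal F$. Since $b\le c_1s_n$, we have $80nb^2\ell^{d(1+\rho)}\le V$, and hence $m\le V\ell^{-d\rho}$. Therefore $\mathcal F$ has complexity $(V,\rho)$.

Samples from two distributions that differ in one $\sigma_j$ have Kullback–Leibler divergence at most $20nb^2\ell^d/m\le1/2$. Their total variation distance is at most $1/2$, and their optimal rules are opposite on pair $j$. As in Assouad's lemma, the risk averaged over $\sigma$ is at least $b/4$ times the total volume of the pairs. This is at least $cb\ell^d\asymp b^{1+\gamma}$, which proves (b). ∎

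## C Proofs of Results in Section 6

### C.1 Proof of Theorem 3

(a) Let $\bar t$ be the point of $[\widehat t-\tau,\widehat t+\tau]$ closest to $t^\star$. Then $|\bar t|\le1$, and
$$\xi:=|\bar t-t^\star|=(|\widehat t-t^\star|-\tau)_+.$$
The objective (4) lies between $L_{\bar t}(f)+\tau|G(f)|$ and $L_{\bar t}(f)+3\tau|G(f)|$. For every $g\in\mathcal F$, it follows that
$$L_{\bar t}(\widehat f)+\tau|G(\widehat f)|\le L_{\bar t}(g)+3\tau|G(g)|+1/n.$$

By Lemma 1 and Young's inequality, every $f$ satisfies $\xi|\mathrm{DDP}(f)-\delta|\le d_E(f)/4+C\xi^{1+\gamma}$. Subtract $L_{\bar t}(f^\star)$ from both sides of the last display and apply (6):
$$\tfrac12d_E(\widehat f)+\tau|G(\widehat f)|\le\tfrac32d_E(g)+3\tau|G(g)|+2\overline W+C\xi^{1+\gamma}+1/n.$$
We have $E|G(g)|\le|\mathrm{DDP}(g)-\delta|+CN^{-1/2}$. Lemma 2 now gives
$$E\,d_E(\widehat f)+\tau E|G(\widehat f)|\le CB.$$

Finally, $|\mathrm{DDP}(\widehat f)-\delta|\le|G(\widehat f)|+|G(f^\star)|+W(\widehat f)$. The disparity bound follows from (6) and $N^{-1/2}\le B/\tau$.

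(b) By Hoeffding's inequality within each group, with probability at least $1-C/n$ the event $\mathcal E$ holds and $|G(f^\star)|\le\lambda$. In that case $\lambda\le C\sqrt{\log n/N}$, and
$$L_{t^\star}(\check f)\le L_{t^\star}(f^\star)+2\lambda|\widehat t-t^\star|+1/n.$$
By (6), $\frac34d_E(\check f)\le\overline W+2\lambda|\widehat t-t^\star|+1/n$. Taking expectations proves the claim. ∎

### C.2 Proof of Theorem 4

For the lower bound, note that $\Delta_{n,N}>w^{1/\gamma}$. Choose indistinguishable families as in Definition 5 with $\Delta>\max\{\Delta_{n,N}/2,w^{1/\gamma}\}$. Apply Theorem 1 with the point mass at $\circ$.

For the upper bound, extend each member of $\mathcal F$ by both decisions at $\circ$. This at most doubles the bracketing numbers, because $P^\circ\le P$ away from $\circ$. The upper margin condition holds on $\mathcal P^\circ$ with constant $U+(2\kappa)^{-\gamma}$. Theorem 3 therefore applies, and it remains to estimate $t^\star$.

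Put $\Delta=\Delta_{n',N'}+1/n$. For each $y\in\{0,1/n,\dots,1\}$, there is a test in $\mathcal P$ of $T_1^\star\le y-\Delta$ against $T_1^\star\ge y+\Delta$. It uses sample sizes $(n',N')$, and its maximal errors $\alpha_-,\alpha_+$ sum to less than $1/2$.

Discard the observations at $\circ$. With probability at least $1-C/n$, enough remain to form $J$ disjoint blocks of sizes $(n',N')$. Given which observations were discarded, the rest are independent. Their common law has density within $2w/\kappa$ of one with respect to the underlying $P\in\mathcal P$. As in Appendix B.2, each block is within total variation distance $1/8$ of a sample from $P$.

Run the test on every block. Decide for $T_1^\star\ge y+\Delta$ if the fraction of blocks that do so exceeds $(\alpha_-+1-\alpha_+)/2$. Under either hypothesis, the expected fraction is on the correct side of this cutoff by at least $1/8$. By Hoeffding's inequality, the error probability is at most $e^{-J/32}\le n^{-2}$.

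Let $\widehat T$ be the largest $y$ for which this decision is made, or zero if there is none. A union bound gives $|\widehat T-T_1^\star|\le\Delta+1/n$ with probability at least $1-C/n$. On that event, $\widehat t=\widehat p_1(2\widehat T-1)$ satisfies
$$|\widehat t-t^\star|\le2\Delta+2/n+|\widehat p_1-p_1|.$$
Theorem 3(a) with $\tau=2\Delta+2/n$ completes the proof. ∎

### C.3 Proof of Theorem 5

**Upper bound in the score model.** The densities are bounded, so $\mathcal F$ has complexity $(CV,\rho)$ with respect to $P$. By Lemma 3 and $s_n\wedge\phi\ge N^{-1/2}$,
$$E(Z+Z^{1/\gamma})^{1+\gamma}\le C\big\{(s_n\wedge\phi)^{1+\gamma}+N^{-\frac{1+\gamma}{2\gamma}}\big\}.$$

If $\phi\le s_n$, the second bound of Lemma 3 gives the claim. Otherwise, $\tau\ge C_0\phi$ implies $(|\widehat t-t^\star|-\tau)_+\le C_0(Z+Z^{1/\gamma})$. In Theorem 3(a) we then have $B\le C\tau/\sqrt N\le C\Psi(\phi)$. This gives both the risk bound and the disparity bound.

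**Upper bound in the smooth model.** We use Theorem 3.2 of Audibert and Tsybakov (2007). Under the Hölder and strong density conditions, it provides a $[0,1]$-valued local polynomial estimator from $m$ observations such that
$$P(|\widehat\eta(x)-\eta(x)|\ge s)\le C\exp\big(-c\,m^{2\beta/(2\beta+d)}s^2\big)$$
for all $s>0$ and almost every $x$ in the support.

Compute this estimator in each group from half of the labeled data. Let $\phi=C_1\epsilon_n\sqrt{\log n}$ with $C_1$ large. By Fubini's theorem and Markov's inequality, the resulting score is $\phi$-accurate with probability at least $1-C/n$. Apply the preceding bound to the remaining data.

The failure event contributes at most $C/n$. This is negligible, because $\gamma\beta\le d$ gives $s_n\wedge\epsilon_n\ge n^{-1/(2+\gamma)}$.

**Lower bounds.** Theorem 2 gives every term, except the product term in the smooth model when $N>n^{2d/(2\beta+d)}$. In that case,
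$$\epsilon_n/\sqrt N\le n^{-\frac{\beta+d}{2\beta+d}}\le n^{-\frac{1+\gamma}{2+\gamma}}\le(s_n\wedge\epsilon_n)^{1+\gamma},$$
so Theorem 2(b) covers it. ∎

### C.4 Proof of Corollary 1

For (1), every distribution in the score model with $\phi=1$ also occurs in $\mathcal P_\phi(\mathcal F)$, paired with the score $\eta$. A learner that ignores the score is therefore subject to Theorem 2(a) with $\phi=1$.

For (2), use the base distribution of Appendix B.3 with $T=u$, all $v_Q=0$, and $c\phi\le b\le\phi/3$. The score equals $u$ on both perforated blocks, so the classifier takes one value on both. Their optimal decisions are opposite, and $|\eta_1-T|=b$ on at least half of each cell. The risk is thus at least $cb\ell^d\asymp\phi^{1+\gamma}$.

For (3), $d>4\beta$ implies $n\le n^{2d/(2\beta+d)}$, so Theorem 2(a) gives the lower bound. It also implies $1/2+\beta/(2\beta+d)<2/3$. For small $\rho>0$, the product term then dominates $r_n$, and Theorem 5 gives the upper bound. The last claim is Theorem 3(a) with $\widehat t=t^\star$, $\tau=0$ and arbitrarily small $\rho$. ∎

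### C.5 Proof of Theorem 6

The function $H(t)=\inf_{f\in\mathcal F}L_t(f)$ is concave. By (6), $H(t^\star)\ge L_{t^\star}(f^\star)-\overline W$.

Suppose that $\widehat t>t^\star$; the other case is symmetric. Let $s=\min\{(\widehat t-t^\star)/2,\kappa\}$, and put
$$g=f_{t^\star+s},\qquad x=\delta-D(t^\star+s)\ge s^\gamma/U.$$
Lemma 1 gives $d_E(g)\le sx$. By concavity and (6),
$$H(t^\star)\le H(t^\star+2s)\le L_{t^\star+2s}(g)\le L_{t^\star}(f^\star)+2sG(f^\star)+\tfrac54sx-2sx+\overline W.$$
Therefore $\frac34s^{1+\gamma}/U\le2\overline W+2s|G(f^\star)|$. Since $|\widehat t-t^\star|\le Cs$, Young's inequality yields
$$|\widehat t-t^\star|^{1+\gamma}\le C\big(\overline W+|G(f^\star)|^{1+1/\gamma}\big).$$
Take expectations, and apply Lemma 2 and Theorem 3(a). ∎

## D Proofs of Lemmas

### D.1 Proof of Lemma 1

Since $f_t$ minimizes $R+t\,\mathrm{DDP}$, we have $R(f_t)-R(f^\star)+t\{D(t)-\delta\}\le0$. Together with (3), this gives the first claim.

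In either group, the conditional probability that $|\eta_a-T_a^\star|<s/(2p_a)$ is at most $D(t^\star-s)-D(t^\star+s)\le2Us^\gamma$. This gives the second claim.

Splitting according to whether $|\eta_A-T_A^\star|\le s$ yields $\|f-f^\star\|\le Cs^\gamma+d_E(f)/(2s)$. Optimizing over $s$ gives the upper bound on $\|f-f^\star\|$. The lower bound follows from $p_a\ge\kappa$. ∎

### D.2 Proof of Lemma 2

Since $W\le8$, we may assume $V\le n$ and restrict attention to $\mathcal E$.

We use two standard results. Let $\mathcal H$ be a class of functions bounded by one, with $Ph^2\le\sigma^2$ for $h\in\mathcal H$. For a sample of size $m$, let $S=\sup_{h\in\mathcal H}|(P_m-P)h|$, and put
$$\mathcal J=\int_0^\sigma\sqrt{1+\log N_{[\,]}(s,\mathcal H,L_2(P))}\,ds.$$
Then
$$ES\le C\Big(\frac{\mathcal J}{\sqrt m}+\frac{\mathcal J^2}{m\sigma^2}\Big),\qquad \mathrm{Var}(S)\le\frac{C(\sigma^2+ES)}{m}.$$
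See van der Vaart and Wellner (1996, Lemma 3.4.2) and Boucheron et al. (2013, Chapter 11).

On $\mathcal E$,
$$W(f)\le\big|(P_n-P)[(1-2Y)(f-f^\star)]\big|+C\sum_a\big|(P_N-P)[I\{A=a\}(f-f^\star)]\big|+C|\widehat p_1-p_1|\,\|f-f^\star\|.$$
Restrict to $\|f-f^\star\|\le v\le1$. Each of the three function classes then has $\sigma^2=v$ and $\mathcal J\le C\sqrt V\,v^{(1-\rho)/2}$. If $v^{1+\rho}\ge V/n$, the two standard results give
$$E\Big[I_{\mathcal E}\sup_{\|f-f^\star\|\le v}W(f)^2\Big]\le C(V/n)\,v^{1-\rho}. \tag{11}$$

For $j\ge0$, let $S_j$ be the supremum of $I_{\mathcal E}W(f)$ over $f\in\mathcal F$ with $d_E(f)\le2^jr_n$, or zero if there is no such $f$. By Lemma 1, we can apply (11) with $v=\min\{1,C(2^jr_n)^{\gamma/(1+\gamma)}\}$. This choice is allowed because $v\ge s_n^\gamma$ and $V/n=s_n^{2+\gamma+\rho\gamma}$. We obtain
$$ES_j^2\le Cr_n^2\,2^{j\vartheta},\qquad\vartheta=\frac{\gamma(1-\rho)}{1+\gamma}<1.$$
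Since $(x-y)_+\le x^2/y$ for $x\ge0$ and $y>0$,
$$E[I_{\mathcal E}\overline W]\le ES_0+\sum_{j\ge1}E(S_j-2^{j-3}r_n)_+\le Cr_n\sum_{j\ge0}2^{-j(1-\vartheta)}\le Cr_n.\qquad∎$$

### D.3 Proof of Lemma 3

Let $Z$ be $|\widehat p_1-p_1|$ plus the two Kolmogorov distances between the empirical and true laws of $\widetilde\eta_a(X)$ given $A=a$. Use distance one for an empty group. The moment bounds follow from Hoeffding's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality, applied conditionally on the group sizes.

Both claims are trivial if $\phi+Z+Z^{1/\gamma}$ exceeds a small constant, so assume that it does not. For $t\in[0,1]$, the thresholds of $\widetilde f_t$ are then within $CZ$ of $T_a(t)$. Markov's inequality gives $P(|\widetilde\eta-\eta|>2\phi)\le\phi^\gamma$. With $\omega=C(\phi+Z)$, it follows that
$$D(t+\omega)-C\phi^\gamma-Z\le D_N(\widetilde f_t)\le D(t-\omega)+C\phi^\gamma+Z.$$

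Let $s=\omega+C(\phi^\gamma+Z)^{1/\gamma}$. By the lower margin condition and the monotonicity of $D$, the quantity $G(\widetilde f_t)$ is positive for $t\le t^\star-s$ and negative for $t\ge t^\star+s$. Hence $|\widehat t-t^\star|\le s$, which is the first claim.

The thresholds of $\widetilde f_{\widehat t}$ are thus within $C(\phi+Z+Z^{1/\gamma})$ of $T_a^\star$. Wherever $\widetilde f_{\widehat t}\ne f^\star$, we get
$$|\eta_A-T_A^\star|\le\omega'+(|\widetilde\eta_A-\eta_A|-\phi)_+,\qquad\omega'=C(\phi+Z+Z^{1/\gamma}).$$
By Lemma 1, points with $|\eta_A-T_A^\star|\le2\omega'$ contribute at most $C(\omega')^{1+\gamma}$ to (3). At the other points of disagreement, $|\eta_A-T_A^\star|\le2(|\widetilde\eta_A-\eta_A|-\phi)_+$. By Definition 3, these contribute at most $4\phi^{1+\gamma}$. ∎

### D.4 Proof of Lemma 4

The increasing affine map from $[0,1]$ onto $[-\Delta,b]$ sends $k^{-2}$ to $\Delta$. It therefore suffices to construct the measures on $[0,1]$ and $[k^{-2},1]$.

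Let $\mathcal T$ be the Chebyshev polynomial of degree $k$ rescaled to $[k^{-2},1]$. Let $y_0<\dots<y_k$ be its extremal points in that interval, and let $l_0,\dots,l_k$ be their Lagrange basis polynomials. Write $[y]$ for the point mass at $y$. The signed measure $\mu=\sum_jl_j(0)[y_j]$ satisfies $\int q\,d\mu=q(0)$ for every polynomial $q$ of degree at most $k$.

Both $l_j(0)$ and $\mathcal T(y_j)\in\{-1,1\}$ alternate in sign. Consequently,
$$\sum_j|l_j(0)|=|\mathcal T(0)|=\frac12\Big\{\Big(\frac{k+1}{k-1}\Big)^k+\Big(\frac{k-1}{k+1}\Big)^k\Big\}\le9.$$
As $\mu$ has total mass one, its positive part $\mu^+$ has mass at most five.

The measures $[0]+\mu^-+[k^{-2}]$ and $\mu^++[k^{-2}]$ have equal moments up to order $k$, and their common total mass is at most six. Normalizing them gives $\pi_-$ and $\pi_+$. ∎
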